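\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rema}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\Re{\operatorname{Re}}
\def\tr{\operatorname{tr}}

\title{An arcsine law for functional worst risk minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor can be protected against distributional shifts by minimizing its
worst risk over all shifts whose second moments are at most $\gamma$ times
those of an observed shift. For $\gamma\le1$ this is least squares on pooled
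data, while for $\gamma>1$ it is an extrapolation. In functional structural
equation models neither problem need have a solution. We ask what solvability
of the pooled regressions implies for the extrapolated one. The minimizer may
fail to exist for every $\gamma>1$, but the fraction
$\theta=\frac2\pi\arcsin\gamma^{-1/2}$ of its regularity always survives, and
this fraction is sharp. We then determine the minimax excess worst risk up to
constants. For covariance eigenvalues of order at most $k^{-a}$ it is
$n^{-a/(a+1)}$, as in ordinary functional regression, below the critical level
$\gamma_*=\sin^{-2}(\pi/(2a+2))$. It is $(\log n/n)^{a/(a+1)}$ at that level
and $n^{-a\theta}$ above it. For the eigenvalue decay of Brownian motion,
$\gamma_*=4$. Plug-in estimation on the leading principal components is
polynomially slower for every $\gamma>1$.
\end{abstract}

\section{Introduction}

A regression model is often used under conditions that differ from those in
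which it was fitted. When the training data come from two environments, their
difference shows in which directions the system can move. One may then prepare
for a future in which it moves further in those directions. This raises the
question of how far one can go before the prediction problem becomes harder
than the regressions that were observed.

Several methods are built on this kind of extrapolation. Anchor regression
\citep{Rot} and causal regularization \citep{Kania} minimize the worst risk
over a set of shifts, whose size is governed by a level $\gamma$.
\citet{Ber} recently removed the structural assumptions from causal
regularization and proved consistency. These are finite-dimensional linear
methods, for which a population minimizer exists at every finite level.

In infinite dimensions, existence is a smoothness condition. \citet{KW}
extended worst risk minimization to functional structural equation models
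(SEMs). They characterized existence of the minimizer at a given level by a
summability criterion, and gave consistency results for truncated plug-in
estimators, without rates. For kernel anchor regression, \citet{Shi} obtained
rates with the smoothness at level $\gamma$ as a hypothesis. In both cases the
condition concerns a level at which no data were collected. For ordinary
regression, in contrast, the theory is well developed: if the coefficient has
bounded norm and the covariance eigenvalues decay like $k^{-a}$, the optimal
prediction rate is $n^{-a/(a+1)}$ \citep{CDV,CY,Lian}. We know of no result
that carries smoothness from the observed environments to an unobserved level.

This paper supplies such a result and finds its statistical consequences. Our
only smoothness assumption is that the least squares kernels of the mixtures of
the two observed environments are bounded. Section~\ref{sec:model} sets up the
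model. In Section~\ref{sec:pop} we show that exactly the fraction
\begin{equation}\label{theta}
\theta=\theta(\gamma)=\frac2\pi\arcsin\frac1{\sqrt\gamma}
\end{equation}
of this smoothness is guaranteed at level $\gamma>1$. The usual balance of bias
and variance then suggests the rate $n^{-a\theta/(1+a\theta)}$.
Section~\ref{sec:est} contains our main result: the minimax rate is strictly
faster than this, and below a critical level there is no loss in the rate at
all. We also show that the plug-in estimator cannot beat the slower rate, and
that our assumption cannot be reduced to finitely many mixtures. The proofs are
in the appendix.

The analytic tools have a long history. Holomorphic dependence on an affine
parameter is standard for elliptic equations \citep{CDS}, and the loss of a
H\"older exponent under analytic continuation is reviewed by \citet{Tre}.
\citet{PW} used complex analysis to locate elbows in minimax rates for other
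problems, including the prediction of unseen species. Lemma~\ref{minorant}
adapts Smirnov's argument for functions with positive real part \citep{Dur},
and the way we close the interpolation estimates resembles the reiteration
argument of \citet{Wol}.

\section{Functional structural equation models}\label{sec:model}

In this section we recall the model of \citet{KW} and state our assumptions.

\subsection{Two environments and their worst risk}

Let $G=L^2([T_1,T_2])$ and $H=G^p$. A \emph{system} consists of a bounded
linear operator $\mathcal S=(I-\mathcal T)^{-1}$ on $G\times H$, a centred
noise $\epsilon$ and an independent shift $A$. Both are square integrable
random elements of $G\times H$. Put
\[
(Y^O,X^O)=\mathcal S\epsilon,\qquad (Y^A,X^A)=\mathcal S(A+\epsilon),\qquad
(Y^\Delta,X^\Delta)=\mathcal SA .
\]
The first two pairs are the observational and the shifted environment. A kernel
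$\beta\in\cH=L^2([T_1,T_2]^2)^p=G\otimes H$ acts as an integral operator from
$H$ to $G$. For $e\in\{O,A,\Delta\}$ let $K_e=\E[X^e\otimes X^e]$ and
$b_e=\E[Y^e\otimes X^e]$. The operator $K_e$ also acts on $\cH$, through the
factor $H$, and
\[
R_e(\beta)=\E\|Y^e-\beta X^e\|^2
=\E\|Y^e\|^2-2\langle b_e,\beta\rangle+\langle K_e\beta,\beta\rangle .
\]
By independence, $R_A=R_O+R_\Delta$. We write $K_z=K_O+zK_\Delta$ and
$b_z=b_O+zb_\Delta$.

The shift set $C^\gamma(A)$ consists of all shifts $A'$ with
$\E[A'\otimes A']\preceq\gamma\E[A\otimes A]$. The decomposition of
\citet[Theorem 3.7]{KW} states that
\[
W_\gamma(\beta):=\sup_{A'\in C^\gamma(A)}R_{A'}(\beta)
=\gamma R_A(\beta)+(1-\gamma)R_O(\beta)=R_O(\beta)+\gamma R_\Delta(\beta).
\]
We measure a kernel by its \emph{excess worst risk}
$\cE_\gamma(\beta)=W_\gamma(\beta)-\inf_{\cH}W_\gamma$. This is meaningful
whether or not the infimum is attained.

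\subsection{Assumptions on the observed environments}

For $0<z\le1$, $W_z$ is the ordinary risk when the two environments are pooled
with weights $z$ and $1-z$.

\begin{defin}\label{wp} {\bf Well-posedness in sample.}
A system is well posed in sample if $\E\|Y^A\|^2\le1$ and, for every
$z\in(0,1]$, $W_z$ has a minimizer $\beta_z\in\cH$ with $\|\beta_z\|\le1$.
\end{defin}

Other finite bounds reduce to these by rescaling the target and the covariates.
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K_A$ on $H$.

\begin{defin}\label{class}
Fix $a>1$ and $\kappa\ge4$. The class $\cP$ consists of the systems that are
well posed in sample, satisfy $\mu_k\le\kappa k^{-a}$ for all $k$, and are
sub-Gaussian in the following sense: every continuous linear functional $Z$ of
$(Y^e,X^e)$, $e\in\{O,A\}$, with $\E Z^2\le1$ satisfies
$\E\exp(Z^2/\kappa)\le2$.
\end{defin}

The last condition holds for all Gaussian systems. Throughout, $\theta$ is
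given by \eqref{theta}. Unless stated otherwise, $c$ and $C$ are positive
constants that depend at most on $a$, $\kappa$ and $\gamma$.

\section{Worst-risk minimization beyond the observed shift}\label{sec:pop}

In this section we work in the population setting. Section~\ref{sec:arc} gives
the guaranteed regularity and Section~\ref{sec:sharp} shows that it cannot be
improved.

\subsection{The arcsine law}\label{sec:arc}

Regularity at level $\gamma$ is described by the approximation error
\[
\cD_\gamma(\lambda)=\min_{\beta\in\cH}
\{\cE_\gamma(\beta)+\lambda\|\beta\|^2\},\qquad\lambda>0,
\]
which is attained at the ridge kernel $(K_\gamma+\lambda)^{-1}b_\gamma$. If
$W_\gamma$ has a minimizer, then $\cD_\gamma(\lambda)=O(\lambda)$. The next
result requires no condition on eigenvalues or tails.

\begin{thm}\label{arcsine} {\bf Arcsine law.}
If a system is well posed in sample and $\gamma>1$, then
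$\cD_\gamma(\lambda)\le C\lambda^{\theta}$ for all $\lambda>0$, where $C$
depends only on $\gamma$.
\end{thm}

The reason is that the optimal predictor depends holomorphically on the level
$z\in\mathbb C\setminus(-\infty,0]$. The number $\theta$ is the probability
that planar Brownian motion started at $\gamma$ reaches the pooling weights
$(0,1]$ before the negative axis.

\subsection{Sharpness and non-existence of the minimizer}\label{sec:sharp}

\begin{thm}\label{sharp}
The following hold for Gaussian systems with $\mathcal T=0$ and an unshifted
target.
\begin{itemize}
\item[1)] There is a single system in $\cP$ such that, for every $\gamma>1$,
$\cD_\gamma(\lambda)\ge c(\lambda/\log^2\lambda)^\theta$ for all sufficiently
small $\lambda$. Its worst risk has a minimizer for every $\gamma\in(0,1]$ and
for no $\gamma>1$.
\item[2)] For every $\gamma>1$ and every sufficiently small $\lambda$, some
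system in $\cP$ has $\cD_\gamma(\lambda)\ge c\lambda^\theta$.
\end{itemize}
\end{thm}

To compare with the criterion of \citet[Theorem 4.1]{KW}, let $\alpha_l>0$ and
$\psi_l$ be the eigenvalues and eigenfunctions of $K_\gamma$, let $\{\phi_k\}$
be an ON-basis of $G$, and put
\[
\Sigma_\gamma(r)=\sum_{k,l}\alpha_l^{-1-r}
\langle b_\gamma,\phi_k\otimes\psi_l\rangle^2 .
\]
Their summability criterion is $\Sigma_\gamma(1)<\infty$. Since
$\cD_\gamma(\lambda)=\sum_{k,l}\alpha_l^{-1}
\langle b_\gamma,\phi_k\otimes\psi_l\rangle^2\lambda/(\lambda+\alpha_l)$, we
have $\cD_\gamma(\lambda)\le\lambda^r\Sigma_\gamma(r)$ for $0<r\le1$. For
$0<r<1$, $\Sigma_\gamma(r)$ is a constant multiple of
$\int_0^\infty\lambda^{-1-r}\cD_\gamma(\lambda)\,d\lambda$. As
$\cD_\gamma\le\gamma$, we obtain the following.

\begin{corollary}
Well-posedness in sample implies $\Sigma_\gamma(r)<\infty$ for all $\gamma>1$
and $0<r<\theta(\gamma)$. For the system in Theorem~\ref{sharp}, part 1),
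$\Sigma_\gamma(r)=\infty$ for all $\gamma>1$ and $\theta(\gamma)<r\le1$.
\end{corollary}

\begin{rema}
A loss of regularity requires a shift that changes the principal components.
Indeed,
$b_\gamma=(2\gamma-1)K_1\beta_1-(2\gamma-2)K_{1/2}\beta_{1/2}$. If $K_O$ and
$K_A$ commute, this gives a minimizer of norm at most $4\gamma-3$ for every
$\gamma>1$.
\end{rema}

\section{Estimation under the worst risk}\label{sec:est}

We now observe two independent samples of $n$ i.i.d.\ complete curves, one from
each environment. Section~\ref{sec:rate} states the optimal rate and
Section~\ref{sec:estimator} describes an estimator that attains it.
Section~\ref{sec:plug} treats plug-in estimation.

\subsection{The minimax rate}\label{sec:rate}

Let $\gamma_*=\sin^{-2}(\pi/(2a+2))$, so that $\theta(\gamma_*)=1/(a+1)$, and
put
\[
r_n(\gamma)=\begin{cases}
n^{-a/(a+1)},&1<\gamma<\gamma_*,\\
(\log n/n)^{a/(a+1)},&\gamma=\gamma_*,\\
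n^{-a\theta(\gamma)},&\gamma>\gamma_*.
\end{cases}
\]

\begin{thm}\label{minimax} {\bf Minimax excess worst risk.}
For every $\gamma>1$ and all sufficiently large $n$,
\[
c\,r_n(\gamma)\le\inf_{\hat\beta}\sup_{\cP}\E\,\cE_\gamma(\hat\beta)
\le C\,r_n(\gamma),
\]
where the infimum is over all estimators. The lower bound already holds for
Gaussian systems with an unshifted target.
\end{thm}

Thus for $1<\gamma<\gamma_*$ the rate of ordinary regression is attained,
although a minimizer need not exist. The next result explains why
Definition~\ref{wp} involves more than the two separate environments.

\begin{prop}\label{finite}
Suppose that the class is enlarged by requiring a minimizer with
$\|\beta_z\|\le1$ only for $z$ in a fixed finite subset of $[0,1]$. Then, for
every $\gamma>1$, the minimax excess worst risk stays bounded away from zero as
$n\to\infty$.
\end{prop}

\subsection{A rate-optimal estimator}\label{sec:estimator}

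We use a minimum distance construction at several resolutions. For a
sufficiently large $L=L(a,\kappa)\ge1$ put
\[
N_j=2^jn^{1/(a+1)},\qquad\lambda_j=N_j^{-a},\qquad\eta_j=L\sqrt{N_j/n},
\qquad 0\le j\le J,
\]
where $J$ is the largest integer with $\eta_J\le1/4$. Then $N_J\asymp n$ and
$J\asymp\log n$. For a tuple $M=(K_O,K_A,b_O,b_A)$ and a positive invertible
operator $B$ on $H$, define the norm
\[
|M|_B=\max_{e\in\{O,A\}}
\max\{\|B^{-1/2}K_eB^{-1/2}\|_{\rm op},\ \|B^{-1/2}b_e\|\}.
\]
The moment tuples of the systems in $\cP$ form a separable set for
$|\cdot|_I$. Fix a dense sequence in this set. Let $\hat M$ be the tuple of
uncentred empirical moments, and let $M'$ be the first member of the sequence
with
\[
|\hat M-M'|_{\hat K_A+\lambda_j}\le\eta_j/4,\qquad 0\le j\le J .
\]
The estimator is
\begin{equation}\label{estimator}
\hat\beta_\gamma=(K'_\gamma+\lambda_J)^{-1}b'_\gamma ,
\end{equation}
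or zero if there is no such member. The fit $M'$ does not depend on $\gamma$,
so one fit serves all levels. Its analysis rests on a deterministic result.

\begin{prop}\label{stab} {\bf Stability.}
Let $M$ and $M'$ belong to two systems that are well posed in sample. Suppose
that $|M-M'|_{K_A+\lambda_j}\le\eta_j$ for $0\le j\le J$. Then, for every
$\gamma>1$, the kernel \eqref{estimator} has excess worst risk at most
$Cr_n(\gamma)$ in the first system.
\end{prop}

\subsection{Plug-in estimation}\label{sec:plug}

Let $\tilde\beta_N$ solve the empirical normal equations of
$\gamma R_A+(1-\gamma)R_O$ on the first $N$ eigenfunctions of $K_A$, and let it
be zero if these equations are singular. This is the construction of
\citet[Section 5.3]{KW}, with the true principal components supplied as the
covariate basis and with the target left untruncated.

\begin{thm}\label{plugin}
For every $\gamma>1$ and all sufficiently large $n$, there is a Gaussian system
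in $\cP$, with $K_A$ of infinite rank, such that
\[
\inf_{N\ge1}\E\,\cE_\gamma(\tilde\beta_N)\ge c\,n^{-a\theta/(1+a\theta)} .
\]
\end{thm}

This exponent is smaller than both $a\theta$ and $a/(a+1)$. Hence every
deterministic choice of truncation, even one that depends on the system, loses
a power of $n$.

\subsection{Illustration: Brownian eigenvalue decay}

Take $a=2$, the decay for Brownian motion and the Ornstein--Uhlenbeck process.
Then $\gamma_*=4$, so protection against shifts of less than twice the observed
amplitude costs nothing in the rate. The table gives the exponents of $1/n$.
\begin{center}
\begin{tabular}{lcccc}
$\gamma$&2&4&10&500\\\hline
regularity $\theta$&0.500&0.333&0.205&0.028\\
minimax exponent&0.667&0.667&0.410&0.057\\
plug-in exponent, at best&0.500&0.400&0.291&0.054
\end{tabular}
\end{center}

\section{Conclusion}

We have determined what the observed regressions of a functional SEM guarantee
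about worst risk minimization at larger shifts. Existence of the minimizer can
be lost immediately, the guaranteed regularity decreases by an arcsine law, and
the minimax rate is unchanged below an explicit critical level. The estimator
that attains this rate uses $a$ and $\kappa$, and we make no claim that it can
be computed efficiently. Efficient and adaptive versions, and discretely
observed curves, are left for future work.

\appendix
\section{Proofs}

We use the three-lines theorem in the following form. If $f$ takes values in a
Banach space and is bounded and holomorphic on a closed vertical strip, then
$\log\sup_y\|f(x+iy)\|$ is convex in $x$. Hilbert spaces are complexified where
necessary.

\subsection{Continuation in the level}

A \emph{pencil} on a Hilbert space consists of operators $Q_O,Q_\Delta\succeq0$
with $\frac12I\preceq Q_O+Q_\Delta\preceq2I$, and vectors $m_O,m_\Delta$ of
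norm at most $2$. Put $Q_z=Q_O+zQ_\Delta$ and $m_z=m_O+zm_\Delta$. The
\emph{path} of the pencil is $v_z=Q_z^{-1}m_z$.

Every system with $\E\|Y^A\|^2\le1$ defines a pencil. For $e\in\{O,\Delta\}$ we
have $K_e\preceq K_A$ and, by the Cauchy--Schwarz inequality,
$|\langle b_e,\beta\rangle|\le\|K_A^{1/2}\beta\|$. Hence
$K_e=K_A^{1/2}Q_eK_A^{1/2}$ and $b_e=K_A^{1/2}m_e$ for a pencil on the closure
of $K_A^{1/2}\cH$, with $Q_O+Q_\Delta=I$ and $\|m_e\|\le1$. Completing the
square gives, for $z>0$,
\begin{equation}\label{square}
\cE_z(\beta)=\|Q_z^{1/2}(K_A^{1/2}\beta-v_z)\|^2,\qquad
\min(1,z)I\preceq Q_z\preceq\max(1,z)I .
\end{equation}
In particular $v_z=K_A^{1/2}\beta_z$ whenever a minimizer $\beta_z$ exists.

On the strip $\mathbb S=\{s=x+iy:0<x\le1\}$ put
\[
\sigma(s)=\sin(\pi s/2),\qquad z(s)=\sigma(s)^{-2}.
\]
Then $z(\theta)=\gamma$ and
$z(1+iy)=\cosh^{-2}(\pi y/2)\in[e^{-\pi|y|},1]$. We have
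$\Re\sigma\ge x\cosh(\pi y/2)$ and $|\sigma|\le\cosh(\pi y/2)$. Hence both
$\sigma$ and $1/\sigma$ have real part at least $xe^{-\pi|y|/2}$. For any
pencil, $V(s)=\sigma Q_{z(s)}=\sigma Q_O+\sigma^{-1}Q_\Delta$ therefore has
real part at least $\frac12xe^{-\pi|y|/2}I$. So $v_{z(s)}$ is holomorphic on
$\mathbb S$, and
\begin{equation}\label{resolvent}
\|V(s)^{-1}\|\le2x^{-1}e^{\pi|y|/2},\qquad
\|Q_{z(s)}^{-1}\|\le2x^{-1}e^{\pi|y|},\qquad |z(s)|\le x^{-2}.
\end{equation}
These bounds blow up as $x\to0$. The next lemma allows us to interpolate up to
that boundary without losing a logarithm.

\begin{lemma}\label{minorant}
Let $v_z$ be the path of a pencil. Let $L_O,L_\Delta$ be operators and
$l_O,l_\Delta$ vectors, all of norm at most $\eta$, and put
$\rho(s)=(L_O+zL_\Delta)v_z-(l_O+zl_\Delta)$ with $z=z(s)$. For each
$s_0=x_0+iy_0\in\mathbb S$ there is a scalar holomorphic function $g$ on
$\mathbb S$ such that
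\[
|g(s)|\le Ce^{2\pi|y|}\min\{\eta,\|\rho(s)\|\}\quad(s\in\mathbb S),\qquad
\|\rho(s_0)\|\le Cx_0^{-4}e^{\pi|y_0|/2}|g(s_0)|,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may take $\eta=1$. Choose a unit vector $u$ with
$\langle\rho(s_0),u\rangle=\|\rho(s_0)\|$. Then
\[
\sigma^3\langle\rho,u\rangle
=\langle(\sigma^2L_O+L_\Delta)V^{-1}(\sigma^2m_O+m_\Delta),u\rangle
-\sigma\langle\sigma^2l_O+l_\Delta,u\rangle .
\]
By polarization, the four functions $\langle V^{-1}m_e,L_{e'}^*u\rangle$ are
combinations, with coefficients of modulus $1/4$, of sixteen functions
$h_i=\langle V^{-1}f_i,f_i\rangle$ with $\|f_i\|\le3$. Thus
\[
|\sigma^3\langle\rho,u\rangle|\le Ce^{2\pi|y|}\Big(1+\sum_i|h_i|\Big).
\]
Each $h_i$ vanishes identically or has positive real part. Its principal square
root is therefore holomorphic, with
$\Re h_i^{1/2}\ge(|h_i|/2)^{1/2}$. By \eqref{resolvent}, the function
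$\Phi=(1+\sum_ih_i^{1/2})^2$ satisfies
\[
1+\tfrac12\sum_i|h_i|\le|\Phi|\le Cx^{-1}e^{\pi|y|/2}.
\]
Since $x\le|\sigma|\le e^{\pi|y|/2}$, the function
$g=\sigma^3\langle\rho,u\rangle/\Phi$ has the stated properties.
\end{proof}

\subsection{Proof of Theorem \ref{arcsine}}

\begin{proof}
Let $\Pi_t$ be the spectral projection of $K_A$ for $(t,\infty)$, and put
$T(t)=\|(I-\Pi_t)v_\gamma\|^2$. Apply Lemma~\ref{minorant} to
$\rho=(I-\Pi_t)v_z$, with $\eta=1$ and $s_0=\theta$. On the line $x=1$ we have
$\|\rho\|=\|(I-\Pi_t)K_A^{1/2}\beta_z\|\le t^{1/2}$. So $e^{s^2}g(s)$ is
bounded by $C$ on $\mathbb S$ and by $Ct^{1/2}$ on that line. The three-lines
theorem on $\delta\le x\le1$, with $\delta\downarrow0$, gives
\begin{equation}\label{tail}
T(t)\le Ct^\theta,\qquad t>0 .
\end{equation}
Test $\cD_\gamma(\lambda)$ with $\beta=(K_A+\lambda)^{-1}K_A^{1/2}v_\gamma$. By
\eqref{square},
\begin{equation}\label{tailint}
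\cD_\gamma(\lambda)\le\gamma\langle\lambda(K_A+\lambda)^{-1}v_\gamma,v_\gamma\rangle
=\gamma\int_0^\infty\frac{\lambda T(t)}{(t+\lambda)^2}\,dt .
\end{equation}
Since $\theta<1$, this is at most $C\lambda^\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}\label{sec:gauss}

We begin with a residue computation.

\begin{lemma}\label{fourier}
Let $f(u)$ be $e^{-u^2}$ or $e^{-2u^2}\sinh^2u$, and put
\[
I_z(t)=\int_\R f(u)\frac{\cosh^2u}{1+z\sinh^2u}\,e^{itu}\,du .
\]
Then $|I_z(t)|\le Ce^{-\pi|t|/2}$ for $0<z\le1$, with an absolute constant. For
$\gamma>1$, $e^{\pi\theta t/2}I_\gamma(t)$ has a nonzero limit as $t\to\infty$.
\end{lemma}

\begin{proof}
As $I_z$ is even, let $t\ge0$. For $z\le1$ move the contour to $\R+i\pi$. The
fraction has period $i\pi$, so the new integral is at most $Ce^{-\pi t}$ in
modulus. For $z=1$ there are no poles. For $z<1$ the poles crossed are
$\pm u_0+i\pi/2$, where $\cosh^2u_0=1/z$. The residue of the fraction is
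$\cosh u/(2z\sinh u)$, of modulus $\frac12\sinh u_0\cosh u_0$. Its product with
$|f(\pm u_0+i\pi/2)|$ is bounded in $u_0$, which proves the first claim.

For $z=\gamma$ move the contour to $\R+i\pi/2$, where the denominator is at
most $1-\gamma<0$. The new integral is $O(e^{-\pi t/2})$. The only pole crossed
is $i\pi\theta/2$. It is simple, and $f\cosh^2$ does not vanish there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{Step 1: Construct a family of Gaussian systems.}
Let $\chi_1,\chi_2,\ldots$ be the Hermite functions, $\|\cdot\|_2$ the norm of
$L^2(\R)$ and $\mathcal F$ the unitary Fourier transform. For a function
$0\le\omega\le1$ with $\int\omega\le1$, let $H_\omega$ consist of the real
$\beta\in L^2(\R)$ with
\[
\|\beta\|_\omega^2=\sum_kk^a\langle\beta,\chi_k\rangle_{L^2}^2
+\int\omega(t)e^{\pi|t|}|\mathcal F\beta(t)|^2dt<\infty .
\]
This is a separable Hilbert space, which we identify isometrically with $H$. It
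contains every $\chi_k$, so it is dense in $L^2(\R)$. By the min-max principle,
the $k$th singular value of its inclusion in $L^2(\R)$ is at most $k^{-a/2}$.

The target will be a multiple of one unit vector of $G$. Components of a kernel
orthogonal to this vector only increase the risk. We may therefore treat the
target as a scalar and kernels as elements of $H_\omega$.

Let $\xi,\xi'$ be independent Gaussian white noises on $L^2(\R)$, and let
$h(u)=e^{-u^2}\cosh u$. Take $\mathcal T=0$ and
\[
Y^O=\xi(h),\quad Y^\Delta=0,\quad
\langle\beta,X^O\rangle_\omega=\xi(\beta/\cosh),\quad
\langle\beta,X^\Delta\rangle_\omega=\xi'(\beta\tanh).
\]
The covariates are Gaussian elements of $H_\omega$, because the inclusion is
Hilbert--Schmidt. We have $\langle K_A\beta,\beta\rangle_\omega=\|\beta\|_2^2$,
so $\mu_k\le k^{-a}$. Put
\[
U_z(u)=\frac{\cosh u}{1+z\sinh^2u},\qquad
\Gamma_z(u)=\frac{z\sinh^2u}{1+z\sinh^2u}.
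\]
For $f\in L^2(\R)$, completing the square pointwise gives
\begin{equation}\label{core}
\|f-\beta/\cosh\|_2^2+z\|\beta\tanh\|_2^2
=\int\Gamma_zf^2+\int(\cosh^{-2}+z\tanh^2)(\beta-U_zf)^2 .
\end{equation}
For $f=h$ this is $W_z(\beta)$.

\textbf{Step 2: Verify well-posedness in sample.}
Every derivative of $z\sinh^2u$ is bounded by a constant times $1+z\sinh^2u$,
uniformly in $z\in[0,1]$. Hence every derivative of $(1+z\sinh^2u)^{-1}$ is
uniformly bounded, and the functions $U_zh$ form a bounded subset of Schwartz
space. The norm $\|\cdot\|_0$, corresponding to $\omega=0$, is continuous on
Schwartz space. It follows that
\begin{equation}\label{schwartz}
\|U_zh\cos(\tau\,\cdot)\|_0\le C(1+\tau)^C,\qquad z\in[0,1],\ \tau\ge0 .
\end{equation}
By Lemma~\ref{fourier}, the second term of $\|U_zh\|_\omega^2$ is at most
$C\int\omega$ for $z\in(0,1]$. Thus $U_zh$ is a minimizer of $W_z$, with norm
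bounded by a constant that depends only on $a$. After the target is multiplied
by a small constant, the system lies in $\cP$. This changes $\cD_\gamma$ by a
constant factor.

\textbf{Step 3: Bound the approximation error from below.}
For $\gamma>1$, \eqref{core} and density give
$\cE_\gamma(\beta)\ge\|\beta-U_\gamma h\|_2^2$. Minimizing pointwise in the
Fourier variable yields
\[
\cD_\gamma(\lambda)\ge\int|\mathcal F(U_\gamma h)(t)|^2
\frac{\lambda\omega(t)e^{\pi|t|}}{1+\lambda\omega(t)e^{\pi|t|}}\,dt .
\]
Suppose that $\tau$ is large and $\lambda\omega(t)e^{\pi t}\ge1$ on
$[\tau,\tau+1]$. Then Lemma~\ref{fourier} gives
$\cD_\gamma(\lambda)\ge ce^{-\pi\theta\tau}$. For part 1), take
$\omega(t)=1/(\pi(1+t^2))$ and $e^{-\pi\tau}=\lambda/\log^2\lambda$. The
resulting bound is not $O(\lambda)$, so no minimizer exists. For part 2), take
$e^{-\pi\tau}=\lambda$ and $\omega=1_{[\tau,\tau+1]}$.
\end{proof}

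\subsection{Proof of Proposition \ref{stab}}

\begin{proof}
Primes refer to the second system. All projections and changes of variables use
the unprimed $K_A$.

\textbf{Step 1: Compare the systems at each resolution.}
Let $P_j=\Pi_{\lambda_j}$ and $\cH_j=P_j\cH$. On $\cH_j$ define, for
$e\in\{O,\Delta\}$,
\[
Q_{e,j}=K_A^{-1/2}P_jK_eP_jK_A^{-1/2},\qquad m_{e,j}=K_A^{-1/2}P_jb_e .
\]
Define $Q'_{e,j}$ and $m'_{e,j}$ by replacing $K_e,b_e$ with $K'_e,b'_e$. On
$\cH_j$ we have $K_A+\lambda_j\preceq2K_A$. Hence corresponding primed and
unprimed objects differ by at most $4\eta_j$ in norm, and
$\|Q'_{O,j}+Q'_{\Delta,j}-I\|\le2\eta_j\le1/2$. So both families are pencils.
Denote their paths by $v_j(z)$ and $v_j'(z)$. For $z>0$ these are the images
under $K_A^{1/2}$ of the minimizers of $W_z$ and $W_z'$ over $\cH_j$. Put
\[
w_j=v_j-v_j',\qquad d_j=w_j-w_{j-1},\qquad w_{-1}=0 .
\]
The normal equations give
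\begin{equation}\label{residual}
\rho_j:=Q'_{z,j}w_j=(Q'_{z,j}-Q_{z,j})v_j-(m'_{z,j}-m_{z,j}).
\end{equation}
This has the form required in Lemma~\ref{minorant}, with $\eta=4\eta_j$.

\textbf{Step 2: Bound the increments at real levels.}
Let $p_j(\beta)=\|(K_A+\lambda_J)^{1/2}(I-P_j)\beta\|^2$. For $\mu\ge0$, the sum
of $(\mu+\lambda_J)/\lambda_j$ over the $j\le J$ with $\lambda_j\ge\mu$ is at
most $4$. Therefore $\sum_jp_j(\beta)/\lambda_j\le4\|\beta\|^2$. Since
$K_A'\preceq2(K_A+\lambda_J)$,
\[
\cE'_z(P_j\beta)\le2\cE'_z(\beta)+4\max(1,z)p_j(\beta).
\]
Completing the square on $\cH_j$ gives, for $j\ge1$,
\[
\tfrac12\min(1,z)\|v'_j(z)-v'_{j-1}(z)\|^2\le\min_{\cH_{j-1}}\cE'_z .
\]
First let $z=\gamma$, and take for $\beta$ the ridge kernel
$\beta^{(j)}=(K'_\gamma+\lambda_j)^{-1}b_\gamma'$. Theorem~\ref{arcsine} yields
\begin{equation}\label{atgamma}
\lambda_j\|\beta^{(j)}\|^2+\cE'_\gamma(P_j\beta^{(j)})\le C\lambda_j^\theta,
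\qquad\|v_j'(\gamma)-v_{j-1}'(\gamma)\|^2\le C\lambda_j^\theta\quad(j\ge1).
\end{equation}
Next let $0<z\le1$ and take $\beta=\beta_z'$. This yields
$\sum_{j\ge1}\|v'_j-v'_{j-1}\|^2/\lambda_j\le C/z$. All these estimates also
hold without primes. Finally, \eqref{residual} gives
$\|w_0\|\le C\eta_0z^{-2}$, and $\eta_0=L\lambda_0^{1/2}$. Altogether,
\begin{equation}\label{lineone}
\sum_{j=0}^J\|d_j(z)\|^2/\lambda_j\le Cz^{-4},\qquad0<z\le1 .
\end{equation}

\textbf{Step 3: Interpolate the increments.}
Regard all paths as functions of $s\in\mathbb S$. Fix $r\in\{2,\infty\}$ and
put
\[
q_j(s)=\big((J+1)^{1/r}\eta_j\big)^{1-s}\lambda_j^{s/2}.
\]
Then
\begin{equation}\label{weights}
|q_j(x+iy)|^2=q_j(x)^2=\big(L(J+1)^{1/r}\big)^{2(1-x)}\lambda_0\,2^{j(1-(a+1)x)} .
\end{equation}
Consider $\mathbf w=(w_j/q_j)_{j=0}^J$ and $\mathbf d=(d_j/q_j)_{j=0}^J$ as
functions with values in the $\ell^r$-sum of the spaces $\cH_j$. Write
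\[
[f]_x=\sup_ye^{-y^2}\|f(x+iy)\|,\qquad
x_0=\tfrac13\min\{\theta,1/(a+1)\},\qquad\Lambda=[\mathbf w]_{x_0}.
\]
By \eqref{resolvent}, $\Lambda$ is finite and $e^{s^2}\mathbf d(s)$ is bounded
on $x_0\le x\le1$. As $q_j(x_0)$ increases with $j$, we have
$[\mathbf d]_{x_0}\le2\Lambda$. By \eqref{lineone}, $[\mathbf d]_1\le C$. The
three-lines theorem gives
\begin{equation}\label{dbound}
[\mathbf d]_x\le C(1+\Lambda),\qquad x_0\le x\le1 .
\end{equation}
Now $w_j=\sum_{i\le j}d_i$, and $q_j(2x_0)$ increases geometrically. Young's
convolution inequality therefore gives
\begin{equation}\label{wbound}
[\mathbf w]_{2x_0}\le C(1+\Lambda).
\end{equation}

\textbf{Step 4: Interpolate the residuals.}
Fix $s_0=x_0+iy_0$. Let $g_j$ be the function that Lemma~\ref{minorant} assigns
to $\rho_j$ and $s_0$, and let $\mathbf g=(g_j/q_j)_{j=0}^J$, with values in
$\ell^r$. The multiplier $\psi(s)=\exp(s^2/10+s^3/(6x_0))$ satisfies
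\[
|\psi(x+iy)|\asymp\exp\Big(-\Big(\frac1{10}+\frac{x}{2x_0}\Big)y^2\Big),
\qquad0\le x\le2x_0 .
\]
Since $|g_j|\le Ce^{2\pi|y|}\eta_j$, we have
$\|\psi\mathbf g\|\le C\|(\eta_j/q_j(x))_j\|_{\ell^r}$ on each line
$0<x\le2x_0$. The last norm tends to $1$ as $x\downarrow0$. On the line
$x=2x_0$ we have $\|\rho_j\|\le C\|w_j\|$, so \eqref{wbound} gives
$\|\psi\mathbf g\|\le C(1+\Lambda)$ there. Apply the three-lines theorem on
$\delta\le x\le2x_0$ and let $\delta\downarrow0$. This gives
\[
\|\mathbf g(s_0)\|\le Ce^{3y_0^2/5}(1+\Lambda)^{1/2}.
\]
By \eqref{resolvent}, \eqref{residual} and Lemma~\ref{minorant},
$\|\mathbf w(s_0)\|\le Ce^{3\pi|y_0|/2}\|\mathbf g(s_0)\|$. Taking the supremum
over $y_0$ gives $\Lambda\le C(1+\Lambda)^{1/2}$, and hence $\Lambda\le C$. Now
\eqref{dbound} at $s=\theta$ shows that
\begin{equation}\label{key}
\big\|\big(\|d_j(\gamma)\|/q_j(\theta)\big)_j\big\|_{\ell^r}\le C,
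\qquad r\in\{2,\infty\}.
\end{equation}

\textbf{Step 5: Sum the increments.}
From now on all paths are evaluated at $z=\gamma$. By \eqref{weights} and
\eqref{key} with $r=\infty$,
\[
\|w_J\|\le C\lambda_0^{1/2}\sum_{j=0}^J2^{j(1-(a+1)\theta)/2}.
\]
Here $\lambda_0=n^{-a/(a+1)}$ and $2^J\asymp1/\lambda_0$. For
$\gamma\ne\gamma_*$ the sum is geometric, and
$\|w_J\|^2\le Cr_n(\gamma)$ follows.

Let $\gamma=\gamma_*$. Then \eqref{key} with $r=2$ gives
$\sum_j\|d_j\|^2\le C\lambda_0(J+1)^{1-\theta}\le Cr_n(\gamma)$. The normal
equations show that $Q_{\gamma,j}(v_j-v_{j-1})$ and
$Q'_{\gamma,j}(v'_j-v'_{j-1})$ are orthogonal to $\cH_{j-1}$. Also,
$Q_{\gamma,j}$ is the compression of $Q_\gamma$ to $\cH_j$. By \eqref{atgamma},
for $j\ge1$,
\[
|\langle Q_\gamma d_j,w_{j-1}\rangle|
=|\langle(Q'_{\gamma,j}-Q_{\gamma,j})(v_j'-v'_{j-1}),w_{j-1}\rangle|
\le C\eta_j\lambda_j^{\theta/2}\|w_{j-1}\| .
\]
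At the critical level,
$\eta_j\lambda_j^{\theta/2}=L^{1-\theta}\lambda_0^{1/2}\eta_j^\theta$, and
$\sum_j\eta_j^\theta\le C$. Let $\bar w=\max_j\|w_j\|$. Telescoping
$\langle Q_\gamma w_j,w_j\rangle$ gives
$\bar w^2\le\gamma\sum_j\|d_j\|^2+C\lambda_0^{1/2}\bar w$. So again
$\|w_J\|^2\le Cr_n(\gamma)$.

\textbf{Step 6: Return to the estimator.}
The kernel \eqref{estimator} is $\beta^{(J)}$, and
\[
K_A^{1/2}\beta^{(J)}-v_\gamma=K_A^{1/2}(I-P_J)\beta^{(J)}
+(K_A^{1/2}P_J\beta^{(J)}-v_J')+(v_J-v_\gamma)-w_J .
\]
The squared norms of the first three terms are at most
$\lambda_J\|\beta^{(J)}\|^2$, $2\cE_\gamma'(P_J\beta^{(J)})$ and
$\min_{\cH_J}\cE_\gamma$, respectively. By \eqref{atgamma} and its unprimed
version, each is at most $C\lambda_J^\theta\le Cn^{-a\theta}\le Cr_n(\gamma)$.
Step 5 and \eqref{square} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

\begin{proof}
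\textbf{Step 1: Control the empirical moments.}
We use \citet[Theorem 9]{KL}. Let a centred random element of a separable
Hilbert space be sub-Gaussian as in Definition~\ref{class}, with trace class
covariance $\Sigma$, and put $d=\tr\Sigma/\|\Sigma\|_{\rm op}$. Then for
$t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat\Sigma-\Sigma\|_{\rm op}\le
C\|\Sigma\|_{\rm op}\big(\sqrt{(d+t)/n}+(d+t)/n\big).
\]
This also covers uncentred second moments, which are unchanged when the element
is multiplied by an independent random sign. If $\|\Sigma\|_{\rm op}\le2$,
$\tr\Sigma\le CN$ and $2\le N\le n$, then integrating the tail shows that the
left side has $L^N$-norm at most $C\sqrt{N/n}$.

Take $N=N_j$ and $B=K_A+\lambda_j$. For $e\in\{O,A\}$, the second moment
operator of $B^{-1/2}X^e$ has norm at most $1$ and trace at most
$\sum_k\mu_k/(\mu_k+\lambda_j)\le CN$. This controls $\hat K_e-K_e$. For the
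cross moments write $Y^e=\sum_k\nu_k\zeta_k\phi_k$, with $\E\zeta_k^2=1$ and
$\sum_k\nu_k^2\le1$, omitting zero terms. The same bound applies to the
operator norm error $\Xi_k$ for the element $(\zeta_k,B^{-1/2}X^e)$. We have
$\|B^{-1/2}(\hat b_e-b_e)\|^2\le\sum_k\nu_k^2\Xi_k^2$. By Minkowski's
inequality, $|\hat M-M|_B$ therefore has $L^N$-norm at most $C\sqrt{N/n}$,
where $C=C(a,\kappa)$. For large $L$, Markov's inequality shows that
\begin{equation}\label{good}
|\hat M-M|_{K_A+\lambda_j}\le\eta_j/10,\qquad0\le j\le J,
\end{equation}
except on an event of probability at most $\sum_je^{-N_j}\le2e^{-N_0}$.

\textbf{Step 2: Deduce the upper bound.}
On the event \eqref{good}, the operators $K_A+\lambda_j$ and
$\hat K_A+\lambda_j$ are within a factor $2$ of each other, and so are the
associated norms. By density the fit $M'$ exists, and
$|M-M'|_{K_A+\lambda_j}\le2(\eta_j/5+\eta_j/4)\le\eta_j$.
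Proposition~\ref{stab} applies. On every event,
$\lambda_J\|\hat\beta_\gamma\|^2\le\gamma$, because $W'_\gamma(0)\le\gamma$.
Hence $\cE_\gamma(\hat\beta_\gamma)\le Cn^a$, and the complement of
\eqref{good} contributes at most $Cn^ae^{-N_0}\le Cr_n(\gamma)$.

\textbf{Step 3: Construct a hypercube of systems.}
Let $\mathcal I$ be a set of integers in $[n^{1/(a+1)},n]$, and let
$\ell=1+\sum_{k\in\mathcal I}1/k$. With small constants $c_0,c_1$, define
\[
\delta^2=\frac{c_0}n,\qquad e^{-\pi\tau_k}=\frac{c_1n}{\ell k^{a+1}},\qquad
h_k(u)=h(u)\cos(\tau_ku),\qquad k\in\mathcal I .
\]
Then $\pi^{-1}\log(1/c_1)\le\tau_k\le C\log n$. Take the system of
Section~\ref{sec:gauss} with $\omega=0$. For signs
$\varepsilon\in\{\pm1\}^{\mathcal I}$, append the unshifted covariate
coordinates
\[
X_k=k^{-a/2}\big(Z_k+\varepsilon_k\delta\,\xi(h_k)\big),\qquad k\in\mathcal I,
\]
where the $Z_k$ are standard normal and independent of everything else. Write a
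kernel as $(\beta,(k^{a/2}t_k)_k)$, so that its squared norm is
$\|\beta\|_0^2+\sum_kk^at_k^2$. Put $Et=\delta\sum_k\varepsilon_kt_kh_k$. As an
operator from $\R^{\mathcal I}$ to $L^2(\R)$, $E$ satisfies
$\|E\|^2\le c_0\|h\|_2^2$. By \eqref{core},
\[
W_z(\beta,t)=\|t\|^2+\int\Gamma_z(h-Et)^2
+\int(\cosh^{-2}+z\tanh^2)\big(\beta-U_z(h-Et)\big)^2 .
\]
The function $U_z(h-Et)$ is a Schwartz function, so it belongs to $H_0$. The
minimum is therefore attained at
\[
t_z=(I+B_z)^{-1}f_z,\qquad\beta=U_z(h-Et_z),\qquad\text{where}\quad
B_z=E^*\Gamma_zE,\quad f_z=E^*\Gamma_zh .
\]
Moreover,
\begin{equation}\label{separation}
\cE_\gamma(\beta,t)\ge\|t-t_\gamma\|^2,\qquad
\|t_\gamma\|\ge\|f_\gamma\|/(1+\|E\|^2).
\end{equation}
With $F_z(\tau)=\int\Gamma_zh^2\cos(\tau u)\,du$, the entries are
\[
(f_z)_k=\delta\varepsilon_kF_z(\tau_k),\qquad
(B_z)_{kl}=\tfrac12\delta^2\varepsilon_k\varepsilon_l
\big(F_z(\tau_k-\tau_l)+F_z(\tau_k+\tau_l)\big).
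\]
Here $F_z=zI_z$ for the second choice of $f$ in Lemma~\ref{fourier}.

\textbf{Step 4: Verify that the systems belong to the class.}
Let $0<z\le1$. Lemma~\ref{fourier} gives
\[
\sum_kk^a(f_z)_k^2\le C\delta^2\sum_kk^ae^{-\pi\tau_k}\le C,\qquad
|(B_z)_{kl}|\le C\delta^2\Big(\frac{\min(k,l)}{\max(k,l)}\Big)^{(a+1)/2}.
\]
The matrix with entries $(k/l)^{a/2}(B_z)_{kl}$ thus has norm at most
$C\delta^2n$, which is at most $1/2$ for small $c_0$. It follows that
$\sum_kk^a(t_z)_k^2\le C$. As $a>1$, the Cauchy--Schwarz inequality gives
$\sum_k|(t_z)_k|\le C$. By \eqref{schwartz},
\[
\|U_z(h-Et_z)\|_0\le C+C\delta(\log n)^C\le C .
\]
So the minimizers are uniformly bounded.

The quadratic form of $K_A$ is at most $C(\|\beta\|_2^2+\|t\|^2)$. Consider the
kernels for which $\langle\beta,\chi_i\rangle_{L^2}$ and $t_i$ vanish for all
$i<k$. They form a subspace of codimension at most $2k-2$, on which this form
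is at most $Ck^{-a}$ times the squared norm. Hence $\mu_k\le Ck^{-a}$.
Multiplying first the covariates and then the target by small constants puts all
these systems in $\cP$. This changes the minimax excess risk by a constant
factor.

\textbf{Step 5: Apply Assouad's method} \citep[Section 2.7]{Tsy}.
Suppose that $\varepsilon$ and $\varepsilon'$ differ only at $k$. Conditionally
on the white noises, only the mean of $X_k$ changes. The Kullback--Leibler
divergence between the laws of the $2n$ observations is thus at most
$4n\delta^2\|h\|_2^2$. For small $c_0$, Pinsker's inequality bounds their total
variation distance by $1/2$.

By symmetry, $(t_\gamma)_k=\varepsilon_kt_k^*$, where $t^*$ does not depend on
the signs. For any estimator $\hat t$ we therefore have
\[
\E_\varepsilon(\hat t_k-\varepsilon_kt_k^*)^2
+\E_{\varepsilon'}(\hat t_k+\varepsilon_kt_k^*)^2\ge(t_k^*)^2 .
\]
Average over the signs and sum over $k$. For small $c_1$, Lemma~\ref{fourier}
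gives $F_\gamma(\tau_k)^2\ge ce^{-\pi\theta\tau_k}$. By \eqref{separation}, the
minimax excess risk is at least
\begin{equation}\label{assouad}
c\|f_\gamma\|^2\ge c\,n^{\theta-1}\ell^{-\theta}
\sum_{k\in\mathcal I}k^{-(a+1)\theta}.
\end{equation}
It remains to choose $\mathcal I$.
\begin{itemize}
\item For $\gamma<\gamma_*$ take the integers in
$[n^{1/(a+1)},2n^{1/(a+1)}]$. Then $\ell\asymp1$ and the bound is
$cn^{-a/(a+1)}$.
\item For $\gamma>\gamma_*$ take the integers in $[n/2,n]$. Then $\ell\asymp1$
and the bound is $cn^{-a\theta}$.
\item For $\gamma=\gamma_*$ take all integers in $[n^{1/(a+1)},n]$. Both $\ell$
and the sum have order $\log n$, and the bound is $c(\log n/n)^{1-\theta}$.
\end{itemize}
In each case this is $c\,r_n(\gamma)$.
\end{proof}

\subsection{Proof of Proposition \ref{finite}}

\begin{proof}
Let $\mathcal Z$ be the finite set of levels. Let $h_*$ be the component of
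$\Gamma_\gamma h$ orthogonal in $L^2(\R)$ to all $\Gamma_zh$ with
$z\in\mathcal Z$. It is nonzero, because $\Gamma_\gamma$ has a pole at
$i\pi\theta/2$ and these $\Gamma_z$ do not. Also $\|h_*\|_2\le\|h\|_2$.

Repeat Steps 3--5 of the preceding proof, with $\mathcal I$ the integers in
$[n/2,n]$ and with every $h_k$ equal to $h_*$. For $z\in\mathcal Z$ we now have
$f_z=0$. So the minimizer is $(U_zh,0)$, which is bounded by \eqref{schwartz}.
The eigenvalue and divergence bounds are unchanged. As on the left of
\eqref{assouad}, the minimax excess risk is at least
$c\|f_\gamma\|^2=c\delta^2|\mathcal I|\,\|h_*\|_2^4$. This is bounded away from
zero.
\end{proof}

\subsection{Proof of Theorem \ref{plugin}}

\begin{proof}
\textbf{Step 1: Choose a system with a large bias.}
Let $N_*=\lceil n^{1/(1+a\theta)}\rceil$ and $t=N_*^{-a}/2$. Take the system of
Theorem~\ref{sharp}, part 2), for $\lambda=t/D$, where $D>1$ is a constant.
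Splitting the integral in \eqref{tailint} at $t$ and using \eqref{tail} gives
\[
c\lambda^\theta\le\gamma T(t)+C\lambda^\theta D^{\theta-1}.
\]
For large $D$ we obtain $T(t)\ge cN_*^{-a\theta}$.

Append independent unshifted Gaussian covariate coordinates with variances
$k^{-a}$, $k\ge1$, and add independent standard normal noise to the target.
Neither change affects the minimizers or $T(t)$. After constant rescalings the
system lies in $\cP$; these change the excess risk of $\tilde\beta_N$ only by a
constant factor, so we omit them. Now $K_A$ has at least $N_*$ eigenvalues
greater than $t$. By \eqref{square},
$\cE_\gamma(\tilde\beta_N)\ge T(t)$ whenever $N\le N_*$ or $\tilde\beta_N=0$.

\textbf{Step 2: Bound the variance for $N>N_*$.}
Standardize the first $N$ principal component scores to have variance one in
environment $A$. Let $\hat G_A,\hat G_O$ be their empirical Gram matrices, and
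put
\[
\hat G=\gamma\hat G_A-(\gamma-1)\hat G_O,\qquad
S=\gamma\hat G_A+(\gamma-1)\hat G_O .
\]
If $\hat G$ is singular, Step 1 applies. Otherwise $S$ is invertible too, and
$-S\preceq\hat G\preceq S$ implies $\hat G^{-1}S\hat G^{-1}\succeq S^{-1}$.
Condition on everything except the added noise in the target. The standardized
coefficients of $\tilde\beta_N$ then have covariance
\[
n^{-1}\hat G^{-1}\big(\gamma^2\hat G_A+(\gamma-1)^2\hat G_O\big)\hat G^{-1}
\succeq(\gamma-1)n^{-1}S^{-1}.
\]
We have $\tr S^{-1}\ge N^2/\tr S$. By Markov's inequality,
$\tr S\le2(2\gamma-1)N$ with probability at least $1/2$. Together with
\eqref{square}, this gives
\[
\E\,\cE_\gamma(\tilde\beta_N)\ge c\min\{N_*^{-a\theta},N_*/n\}
\ge c\,n^{-a\theta/(1+a\theta)} .\qedhere
\]
\end{proof}

\end{document}
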